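# SPARE: The $d^{1/4}\sqrt{NT}$ Limit of Adapter Caching and Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server with $N$ adapters and room for $K$ of them must learn both what to keep in memory and where to send each request. Li and Li model this as a linear contextual bandit in dimension $d$ and prove regret $\widetilde O(d\sqrt{NT}+\sqrt{KT})$ over $T$ rounds. We determine how far the routing term can be reduced when cold accesses are costly. For every fixed $K\ge2$ and **every** isotropic context distribution, the minimax regret is $\Omega(d^{1/4}\sqrt{NT}+\sqrt{dT})$. For contexts uniform on the sphere, a new algorithm, SPARE, attains this rate up to logarithms, with no margin, diversity or rank assumption on the library. This is polynomially below the $\sqrt{dNT}$ rate of the bandit problem without a cache. The improvement needs both scarce memory and suitable geometry. The $\sqrt{dNT}$ lower bound returns on the sphere when $K=N$, and it returns, up to logarithms, for one-hot contexts when $K=2$.

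## 1 Introduction

A server that hosts many LoRA adapters can keep only a few in fast memory, and it learns about an adapter only by serving requests with it. Li and Li [1] formalize this with one unknown vector in $\mathbb R^d$ per adapter, a cache of size $K$, a penalty for using a non-resident adapter, and a cost for changing the cache. Under i.i.d. contexts and a cacheability condition, their algorithm POLAR+ has regret $\widetilde O(d\sqrt{NT}+\sqrt{KT})$.

They regard the first term as optimal, by comparison with bandits that have no cache. This comparison does not give a lower bound. First, the problem without a cache already admits regret $\widetilde O(\sqrt{dNT})$, by running SupLinUCB [2] in dimension $Nd$. Second, that rate pays for learning $d$ parameters for each of $N$ arms, whereas the cached benchmark uses only $K$ arms. The other $N-K$ need only be ruled out.

> *How cheaply can a learner rule out an adapter without learning how to route to it?*

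We show that each adapter in the library costs at least as much as $\sqrt d$ parameters, and that this cost can be attained. The table gives the rates for long horizons, with the noise level and switching cost fixed. All its rows have the same second-moment matrix $I/d$.

| Contexts | Cache size | Minimax regret |
|---|---|---|
| any isotropic law | fixed $K\ge2$ | $\Omega(d^{1/4}\sqrt{NT}+\sqrt{dT})$ |
| spherical | fixed $K\ge2$ | $\widetilde\Theta(d^{1/4}\sqrt{NT}+\sqrt{dT})$ |
| spherical | $K=N$ | $\widetilde\Theta(\sqrt{dNT})$ |
| one-hot | fixed $K\ge2$ | $\widetilde\Omega(\sqrt{dNT})$ |

Our starting point is due to Kong, Valiant and Brunskill [3]. With Gaussian contexts, the value of a set of arms depends only on their Gram matrix, which can be estimated from order $\sqrt d$ samples per arm. In a regret problem these samples must be paid for. Sampling uniformly and then committing leads to order $T^{2/3}$. To obtain $\sqrt T$, the learner must route well while it evaluates a candidate, which appears to require learning the candidate's $d$ parameters after all.

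We resolve this by considering the value of the last cache slot.

- If that slot is worth little, then every good cache can be routed almost optimally inside one subspace of dimension less than $K$. Samples are then cheap.
- If that slot is worth much, then the members of every good cache are far apart. The value is then less sensitive to errors in the Gram matrix, and fewer samples are needed.

These two effects balance at $d^{1/4}\sqrt{NT}$.

The paper makes three contributions.

- A lower bound that holds for each isotropic distribution separately (Theorem 1).
- An algorithm that matches it on the sphere for arbitrary libraries (Theorem 2).
- Two lower bounds showing that neither a small cache nor spherical contexts suffices alone (Theorem 3).

## 2 System Model

We use the model of [1]. The library is $\mathcal M=\{1,\dots,N\}$, and $2\le K\le N$. A *cache* is a nonempty set of at most $K$ adapters. In round $t$, the learner holds a cache $C_t$, then sees a context $x_t$, and then selects $a_t\in\mathcal M$. It chooses its own epoch boundaries.

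**Reward model.** Adapter $a$ has an unknown parameter $\theta_a\in\mathbb R^d$ with $\|\theta_a\|\le1$. The learner observes $\langle\theta_{a_t},x_t\rangle$ plus conditionally $\sigma$-sub-Gaussian noise, where $0<\sigma\le1$. With cold-path penalty $\alpha\lambda_a$, the mean reward is
$$\mu_t(a;C)=\langle\theta_a,x_t\rangle-\alpha\lambda_a\mathbf 1\{a\notin C\}.$$

**Benchmark and regret.** With switching cost $\gamma$,
$$\mathrm{Regret}(T)=\max_{|C|=K}\sum_{t=1}^T\max_a\mu_t(a;C)-\sum_{t=1}^T\mu_t(a_t;C_t)+\gamma\sum_{t=2}^T|C_t\setminus C_{t-1}|.$$
The following two assumptions hold throughout.

**Assumption 1 (Isotropic workload).** Each $x_t$ is drawn independently of the past from a known law $\mathcal D$ on unit vectors with $\mathbb E[xx^\top]=I/d$.

**Assumption 2 (Costly cold path).** $\alpha\lambda_a\ge2$ for all $a$.

Assumption 1 is the best-conditioned case of the i.i.d. assumption in [1]. It includes the *spherical* law, uniform on the unit sphere, and the *one-hot* law, uniform on the standard basis. Assumption 2 essentially applies the hot-dominance inequality of [1] to every adapter. It ensures that the benchmark does not need the cold path.

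Let $\mathfrak R(\mathcal D)$ be the minimax expected regret over all parameters and noise laws. The notation $\widetilde O$ hides powers of $\log(2dNT)$ only.

**Values and gaps.** For parameters $\vartheta$, let $F_\vartheta(C)=\mathbb E\max_{a\in C}\langle\vartheta_a,x\rangle$. A *rule* $\pi$ is a cache together with routing probabilities $\pi_a(x)$ supported on that cache. Define
$$J_\vartheta(\pi)=\sum_a\mathbb E[\pi_a(x)\langle\vartheta_a,x\rangle],\qquad M_a(\pi)=\mathbb E[\pi_a(x)xx^\top].$$
Both extend linearly to finite mixtures $Q$ of rules. We omit the subscript when $\vartheta=\theta$. The gaps are $\Delta(C)=F^\star-F(C)$ and $\Delta(Q)=F^\star-J(Q)$, where $F^\star=\max_CF(C)$. The *value of the last slot* is
$$\nu=\min_{1\le|B|\le K-1}\Delta(B).$$

## 3 Algorithms

In this section the contexts are spherical. We describe two subroutines and then SPARE (**S**pare-slot **P**robing for **A**dapter **R**esidency **E**valuation).

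Put $L=\lceil c_0\log(2dNT)\rceil$ and $r=\min\{d,L\}$. The absolute constants $c_0,\dots,c_4$ are chosen sufficiently large, in that order. We measure how well samples from $Q$ cover a rule $\pi$ by
$$\Sigma_a(Q)=M_a(Q)+I/T,\qquad \kappa_a=\big\|\Sigma_a(Q)^{-1/2}M_a(\pi)\Sigma_a(Q)^{-1/2}\big\|,\qquad \kappa(\pi,Q)=\sum_a\kappa_a .$$

A *batch* $(A,Q,n)$ on a sublibrary $A$ runs each rule $\pi$ of $Q$ for $\lceil nQ(\pi)\rceil$ consecutive rounds. It then caches each $a\in A$ alone and plays it for $dL$ rounds. It returns least-squares estimates computed from this batch only.

### 3.1 Learning Inside a Subspace

For a subspace $V$, a *$V$-rule* is a rule invariant under all orthogonal maps that fix $V$ pointwise. Its value depends only on the projections $\Pi_V\theta_a$.

**Algorithm 1: Learn$(A,V,\rho)$**

1. Set $\hat\theta=0$. Let $\rho'$ be the least number $2^m\rho\ge4$ with $m\ge0$ an integer.
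2. Let $\mathcal Q$ be the set of mixtures of $V$-rules on $A$ whose value $J_{\hat\theta}$ is within $2\rho'$ of the largest such value. Choose $Q\in\mathcal Q$ by Lemma 6.
3. If $\rho'=\rho$, return $(\hat\theta,Q)$.
4. Run a batch $(A,Q,n)$ with $n=\lceil c_1\sigma^2L^2|A|(1+\dim V)/\rho'^2\rceil$. Let $\hat\theta$ consist of its estimates projected onto $V$. Halve $\rho'$ and go to step 2.

### 3.2 Evaluating All Caches at Once

Let $\kappa_0=c_2L^3KN$. The routine **Evaluate$(Q,\eta)$** runs three batches $(\mathcal M,Q,n)$ with
$$n=\lceil c_4\sigma^2\kappa_0L^2\sqrt d/\eta^2\rceil,$$
obtaining estimates $\hat\theta^0,\hat\theta^1,\hat\theta^2$. Let $\omega_a$ be the $r$-th smallest eigenvalue of $\Sigma_a(Q)$, and let $P_a$ project onto its lowest $r$ eigenvectors. For $i=1,2$, set
$$y_a^i=P_a\hat\theta_a^0+(I-P_a)\hat\theta_a^i,\qquad \hat D_{ab}=\langle y_a^1-y_b^1,\;y_a^2-y_b^2\rangle,\qquad \tau_a^2=\frac{c_3\sigma^2\sqrt{dL}}{n\omega_a}.$$
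For each cache $C$, the routine returns
$$\hat F(C)=\sup\Big\{F_\vartheta(C):\ \|\vartheta_a-\vartheta_b\|^2\le\hat D_{ab}+\tfrac12(\tau_a^2+\tau_b^2)\ \text{ for all }a\ne b\text{ in }C\Big\}.$$
Here each $\vartheta_a$ ranges over $\mathbb R^d$, and an empty supremum is zero.

### 3.3 SPARE

**Algorithm 2: SPARE** (execution stops at round $T$)

1. Set $W=\min\{KN\sqrt d+Kd,\ Nd\}$ and $\varepsilon=\max\{1/T,\ \sigma\sqrt{W/T}\}$. If $d\le K^2L$, set $A=\mathcal M$ and go to step 6.
2. Set $B=\{1\}$ and $\rho=1$.
3. If $\rho\le\varepsilon$, set $A=B$ and go to step 6. Otherwise:
   - obtain $\hat\theta$ from Learn$(B,\mathbb R^d,\rho)$, and set $V=\mathrm{span}\{\hat\theta_b:b\in B\}$;
   - obtain $Q$ from Learn$(\mathcal M,V,\rho)$;
   - obtain $\hat F$ from Evaluate$(Q,\rho/20)$.
4. Let $B$ maximize $\hat F$ over caches of size at most $K-1$. If $\hat F(B)\ge\max_C\hat F(C)-3\rho$, halve $\rho$ and go to step 3.
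5. If $\rho>\varepsilon\sqrt d/K$, set $\rho=\varepsilon\sqrt d/K$ and obtain a new $Q$ from Learn$(\mathcal M,\mathbb R^d,\rho)$. In either case, let $A$ maximize the output of Evaluate$(Q,\sqrt{\rho\varepsilon}/20)$.
6. Obtain $\hat\theta$ from Learn$(A,\mathbb R^d,\varepsilon)$. From then on, follow a rule on $A$ that maximizes $J_{\hat\theta}$.

## 4 Regret Analysis

Below, $c>0$ is a sufficiently small absolute constant. All lower bounds use Gaussian noise and hold even when switching is free.

### 4.1 A Lower Bound for Every Isotropic Workload

**Theorem 1 (Universal lower bound).** For every isotropic $\mathcal D$ and every $T\ge Nd^3/c$,
$$\mathfrak R(\mathcal D)\ \ge\ c\sigma\Big(\underbrace{d^{1/4}\sqrt{NT/\Lambda}}_{\text{searching the library}}+\underbrace{\sqrt{dT}}_{\text{routing}}\Big),\qquad \Lambda=K+1.$$
For spherical contexts, the bound also holds with $\Lambda=L+1$.

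**Implications.** For fixed $K$, no further assumption on an isotropic context law can reduce the exponent of $d$ in the $\sqrt{NT}$ term below $1/4$.

**Proof sketch.** Hide one small random vector among $N-1$ zero adapters. Until the learner detects that adapter, it cannot use it often. Since the cache is chosen before the context arrives, detection cannot be accelerated much by selecting contexts. Appendix B gives the proof.

### 4.2 A Matching Upper Bound on the Sphere

**Theorem 2 (Regret of SPARE).** For spherical contexts and every library, SPARE never uses the cold path, changes the cache $\widetilde O(N)$ times, and satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Big(\underbrace{\sigma\sqrt{T\min\{KN\sqrt d+Kd,\ Nd\}}}_{\text{learning}}+\underbrace{\sqrt{KT/d}}_{\text{hindsight}}+\underbrace{N\sqrt d+\gamma KN}_{\text{overhead}}\Big).$$

**Implications.** For fixed $K,\sigma,\gamma$ and $T\ge Nd^3/c$, Theorems 1 and 2 give
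$$\mathfrak R(\text{spherical})=\widetilde\Theta\big(d^{1/4}\sqrt{NT}+\sqrt{dT}\big).$$
Up to logarithms, the sphere is therefore an easiest isotropic workload. When $N\ge\sqrt d$, the rate is smaller than the bound of [1] by a factor $d^{3/4}$, and smaller than $\sqrt{dNT}$ by a factor $d^{1/4}$.

**Proof idea.** Appendix C proceeds in three stages.

▷ **Stage 1: Cheap samples.** Suppose that $K-1$ adapters are already $O(\rho)$-optimal. Then no single adapter improves on them by more than $O(\rho)$. Lemma 8 converts this into a mixture of gap $O(\rho)$ that covers every good rule. Finding the mixture requires learning fewer than $K$ parameters for each remaining adapter.

▷ **Stage 2: Stable values.** In general, our estimator needs order $N\sqrt d/\varepsilon^2$ rounds to evaluate caches to accuracy $\varepsilon$. When $\nu\ge2\rho$, Lemma 9 reduces this to $N\sqrt d/(\rho\varepsilon)$, for $\varepsilon\le\rho\le\varepsilon\sqrt d/K$. These counts suppress $K$, $\sigma$ and logarithms.

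▷ **Stage 3: Balancing.** SPARE halves $\rho$ until it reaches $\varepsilon$ or certifies $\nu\ge2\rho$. In both cases, the number of evaluation rounds times the gap per round is of order $N\sqrt d/\varepsilon$.

**Remark 1 (Smaller penalties).** Theorem 2 needs only $\alpha\lambda_a\ge2\sqrt{L/d}$. Indeed, with probability at least $1-1/T$, all qualities $|\langle\theta_a,x_t\rangle|$ are at most $\sqrt{L/d}$, and then the benchmark gains nothing from the cold path.

### 4.3 Both Scarce Memory and Geometry Are Needed

**Theorem 3 (Return of the $\sqrt d$ factor).**

(a) If $d\ge3$ and $T\ge K^5d^3/c$, then $\mathfrak R(\text{spherical})\ge c\sigma\sqrt{dKT}$.

(b) If $K\le\min\{d,N\}/2$, $N\ge1/c$, $d\ge\log^4(Nd)/c$ and $T\ge K^2Nd^3/c$, then
$$\mathfrak R(\text{one-hot})\ge c\sigma\sqrt{dNT}\big/\log^{3/2}d .$$

**Implications.** Part (a) shows that the $Kd$ term of Theorem 2 is necessary for every $K$. At $K=N$, it gives the rate $\widetilde\Theta(\sqrt{dNT})$. A small cache also weakens the benchmark, but part (b) shows that this alone does not explain the speedup. In particular, second moments do not determine the minimax rate. Appendix D proves both parts.

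**Remark 2 (Scope).** Our bounds are uniform over libraries, whereas [1] treats its cacheability margins as constants. The gaps in our hard instances shrink with $T$. For growing $K$, our spherical bounds differ by $\sqrt K$ in the library term. SPARE knows $T$ and $\sigma$, and we do not claim that it is computationally efficient.

## 5 Related Work

**Adapter caching.** The model and its first regret bounds are from [1]. For classical caching, where each request names a file, Mukhopadhyay and Sinha [4] obtain regret $\widetilde O(\sqrt{KT})$ including switching costs. That problem has no unknown qualities.

**Estimating a value without learning a policy.** The closest work is [3], which builds on Kong and Valiant [5]. We take from it the use of cross-products and of the Sudakov–Fernique inequality. Its lower bound for adaptive value estimation is also a precursor of Theorem 1. Lee et al. [6] extend sublinear value estimation to other distributions. These estimators sample arms without regard to reward. Foster, Krishnamurthy and Luo [7] use a related estimator for model selection and obtain regret of order $T^{2/3}$. The main additions here are Lemma 8 and Lemma 9(ii), which preserve the $\sqrt d$ saving within a $\sqrt T$ regret bound.

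**Designs and lower-bound methods.** Exploration that covers all plausible policies comes from [8, 9]. Lemma 6 adapts the determinant argument of Kiefer and Wolfowitz [10] to the lowest $r$ eigenvalues. The lower bounds use the mixture method of signal detection [11], Assouad's method [12], and moment matching for nonsmooth functionals [13, 14].

## 6 Conclusion

With a fixed cache size and a costly cold path, the best rate permitted by any isotropic workload is $d^{1/4}\sqrt{NT}+\sqrt{dT}$, up to logarithms, and spherical contexts attain it. It remains open whether the spherical rate is $\sqrt{(N\sqrt d+Kd)T}$ for all $K$.

## References

[1] S. Li and J. Li. POLAR: Online learning for LoRA adapter caching and routing in edge LLM serving. arXiv:2604.16583, 2026.

[2] W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[3] W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

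[4] S. Mukhopadhyay and A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

[5] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[6] J. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.

[7] D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. NeurIPS, 2019.

[8] M. Dudík et al. Efficient optimal learning for contextual bandits. UAI, 2011.

[9] A. Agarwal et al. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.

[10] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[11] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

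[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[14] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

## A Notation and Standard Facts

We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $h_\pm=\max\{\pm h,0\}$. In this appendix $x$ is spherical. Throughout, $z\sim\mathcal N(0,I_d)$.

**(F1) Matrix Chernoff [15].** Let $X_i$ be independent $d\times d$ matrices with $S=\sum_i\mathbb EX_i\succ0$ and $0\preceq X_i\preceq RS$. Then $\sum_iX_i\succeq S/2$, except with probability $de^{-1/(8R)}$.

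**(F2) Sub-Gaussian vectors [16].** Suppose $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. For a fixed orthogonal projection $\Pi$ of rank $k$, we have $\|\Pi\zeta\|^2=O(s^2(k+u))$, except with probability $e^{-u}$.

**(F3) The sphere.** For unit $v$, $\Pr(|\langle v,x\rangle|\ge y)\le2e^{-dy^2/2}$. Centered 1-Lipschitz functions of $x$ are $O(d^{-1/2})$-sub-Gaussian [16]. If $\psi$ is positively homogeneous of degree one, then $\mathbb E\psi(z)=\mathbb E\|z\|\cdot\mathbb E\psi(x)$, where $\mathbb E\|z\|\ge\sqrt{d/2}$.

**(F4) Sudakov–Fernique [16], combined with (F3).** If $\|\vartheta_a-\vartheta_b\|\le\|\vartheta'_a-\vartheta'_b\|$ for all $a,b\in C$, then $F_\vartheta(C)\le F_{\vartheta'}(C)$.

**(F5) Nazarov's inequality [17].** The maximum, or minimum, of at most $K$ centered jointly Gaussian variables with standard deviations at least $D>0$ has density at most $(\sqrt{2\log K}+2)/D$.

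**Lemma 4 (Filtered second moments).** Let $M=\mathbb E[\phi(x)xx^\top]$ with $0\le\phi\le1$, and let $\Sigma=M+I/T$.

(i) If $\dim U=r$, then $\|\Sigma\|\le2\operatorname{tr}(\Pi_U\Sigma)$. In particular, $\|\Sigma\|$ is at most $2L$ times the $r$-th smallest eigenvalue of $\Sigma$.

(ii) If $\dim U=m$ and $v\in U$ is a unit vector, then $v^\top Mv\le(L/m)\operatorname{tr}(\Pi_UM)+2e^{-L/2}$.

*Proof.* (i) For unit $v$, the inequality $\langle v,x\rangle^2\le\|\Pi_Ux\|^2$ always holds if $r=d$. If $r=L$, it fails with probability at most $\Pr(\chi_1^2>L/2)+\Pr(\chi_L^2<L/2)\le1/T$. Hence $\|M\|\le\operatorname{tr}(\Pi_UM)+1/T$, which gives the claim.

(ii) Apply (F3) to the direction of $\Pi_Ux$. It gives $\langle v,x\rangle^2\le(L/m)\|\Pi_Ux\|^2$, except with probability $2e^{-L/2}$. ∎

## B Proof of Theorem 1

Let $\mathbb P_0$ be the law of the interaction when all parameters are zero. Let $\mathbb P_j$ be its law when $\theta_j=u\sim\mathcal N(0,s^2I)$ and the other parameters are zero. The history $\mathcal H_t$ before $x_t$ includes the learner's random seed, so it determines $C_t$.

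**Lemma 5 (From the prior to an instance).** Suppose $s\sqrt d\le0.05$ and $\mathbb E_j\sum_t\langle u,x_t\rangle\mathbf 1\{a_t=j\}\le sT/5$. Then some $u$ with $\|u\|\le1$ gives expected regret at least $sT/10$.

*Proof.* The benchmark can cache $j$ together with a zero adapter. So the regret is at least
$$Z=\sum_t\big(\langle u,x_t\rangle_+-\langle u,x_t\rangle\mathbf 1\{a_t=j\}\big).$$
We have $\mathbb E_jZ\ge(1/\sqrt{2\pi}-0.2)sT$. Also $Z\le\sum_t|\langle u,x_t\rangle|$ and $\Pr(\|u\|>1)\le s^2d$. By Cauchy–Schwarz, the event $\|u\|>1$ contributes at most $0.05sT$ to $\mathbb E_jZ$. ∎

*Proof of Theorem 1.* Let $m_t=\mathbb E_j[u\mid\mathcal H_t]$, regarded as a function of the history. Both choices of $s$ below satisfy $s\sqrt d\le0.05$, because $T\ge Nd^3/c$.

*Step 1 (Routing term).* One observation lowers the trace of the posterior covariance by at most $s^4/\sigma^2$. Hence $\mathbb E_j\|m_t\|^2\le Ts^4/\sigma^2$. The expected quality in round $t$ is at most
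$$\mathbb E_j|\langle m_t,x_t\rangle|\le s^2\sqrt{T/d}/\sigma.$$
Take $s=\sigma\sqrt{d/T}/5$. Lemma 5 gives regret $\Omega(\sigma\sqrt{dT})$. This proves the theorem if $N<5000\Lambda$, so assume $N\ge5000\Lambda$.

*Step 2 (A neglected adapter).* Define
$$w_t^j=d\,\big\|\mathbb E[\mathbf 1\{a_t=j\}x_tx_t^\top\mid\mathcal H_t]\big\|\ \ge\ \Pr(a_t=j\mid\mathcal H_t).$$
This is the same function of the history under every instance. If $j\in C_t$, then $w_t^j\le1$. Therefore $\sum_jw_t^j\le K+d\Pr(a_t\notin C_t\mid\mathcal H_t)$.

If the expected number of cold plays under $\mathbb P_0$ exceeds $T/d$, then so does the regret, and the theorem follows. Otherwise $\mathbb E_0\sum_{t,j}w_t^j\le(K+1)T$. On the sphere, Lemma 4(ii) also gives $\sum_jw_t^j\le L+1$.

Thus some $j$ has $\mathbb E_0\sum_tw_t^j\le\Lambda T/N$. Put $n=100\Lambda T/N\ge d$. Stop the interaction just before the first round at which the running sum of $w_t^j$ exceeds $n$. Under $\mathbb P_0$, stopping occurs with probability at most $0.01$. Under either law, the expected number of plays of $j$ before stopping is at most $n$.

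*Step 3 (Divergence).* Let $S_t$ be the sum, over earlier plays of $j$, of the context multiplied by the observation. The Gaussian posterior formula gives $\|m_t\|\le s^2\|S_t\|/\sigma^2$. Under $\mathbb P_0$, the stopped process $S_t$ is a martingale, so Doob's inequality gives $\mathbb E_0\max_t\|S_t\|^2\le4\sigma^2n$.

At a play of $j$, the observation has conditional law $\mathcal N(0,\sigma^2)$ under $\mathbb P_0$. Under $\mathbb P_j$, its law is $\mathcal N(\langle m_t,x_t\rangle,\sigma^2+v_t)$ with $0\le v_t\le s^2$. The divergence between these laws is at most $s^4/(4\sigma^4)+\langle m_t,x_t\rangle^2/(2\sigma^2)$. For the stopped histories, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0\sum_tw_t^j\Big(\frac{s^4}{4\sigma^4}+\frac{\|m_t\|^2}{2\sigma^2d}\Big)\le\frac{s^4}{\sigma^4}\Big(\frac n4+\frac{2n^2}d\Big)\le\frac{3s^4n^2}{\sigma^4d}.$$

*Step 4 (Library term).* Take $s^4=\sigma^4d/(15000n^2)$. By Pinsker's inequality, stopping has probability at most $0.02$ under $\mathbb P_j$. The expected number of plays of $j$ in the full interaction is then at most $n+0.02T\le0.04T$. By Cauchy–Schwarz, the expected total quality is at most $sT/5$. Lemma 5 gives regret at least $sT/10=\Omega(\sigma d^{1/4}\sqrt{NT/\Lambda})$. The larger of the two lower bounds is at least half their sum. ∎

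## C Proof of Theorem 2 (SPARE)

**Batch errors.** A completed batch has $n\le T$. The expected design matrix of adapter $a$ is at least $nM_a(Q)+LI$, and hence at least $n\Sigma_a(Q)$. By (F1), its actual design matrix is at least $n\Sigma_a(Q)/2$, except with probability $de^{-L/8}$.

Routing within a batch does not depend on that batch's observations. Condition on the past and on the batch's contexts and actions. On the preceding event, the least-squares error $\xi_a$ then satisfies
$$\mathbb E\exp\langle v,\xi_a\rangle\le\exp\big(\sigma^2v^\top\Sigma_a(Q)^{-1}v/n\big)\quad\text{for all }v.\tag{1}$$

SPARE runs $O(L^2)$ batches. For large $c_0$, all applications of (F1) and (F2) to their data hold simultaneously with probability at least $1-1/T$. Lemmas 7–9 are stated on this event.

**From parameter errors to value errors.** Suppose $\|v_a\|_{\Sigma_a(Q)}\le\beta$ for every $a$ in the cache of $\pi$. Since $\sum_a\mathbb E\pi_a=1$, two applications of Cauchy–Schwarz give
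$$\sum_a\mathbb E\big[\pi_a|\langle v_a,x\rangle|\big]\le\beta\sum_a\sqrt{\kappa_a\,\mathbb E\pi_a}\le\beta\sqrt{\kappa(\pi,Q)}.\tag{2}$$

**Cost and overhead.** We call $n\Delta(Q)$ the *cost* of a batch. Forced plays, rounding up and switching are counted separately as overhead. Since $F^\star=O(\sqrt{L/d})$ by (F3), and Lemma 6 uses $\widetilde O(N)$ rules, the overhead is $\widetilde O(N\sqrt d+\gamma KN)$ per batch. Gaps are nonnegative, so these bounds also cover a batch cut short by the horizon.

**Lemma 6 (Spectral design).** Each set $\mathcal Q$ in Algorithm 1 contains a mixture $Q$ of $O(L^2|A|)$ rules with the following property. For every $Q'\in\mathcal Q$, there are numbers $k_a$ such that $\Sigma_a(Q')\preceq k_a\Sigma_a(Q)$ and $\sum_{a\in A}k_a\le6L|A|$.

*Proof.* For each cache, the $V$-rules form a weak-* compact set on which $J_{\hat\theta}$ and all $M_a$ are continuous. The matrix tuples arising from $\mathcal Q$ therefore form a compact convex set. Let $Q_0\in\mathcal Q$ maximize
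$$\sum_{a\in A}\min_U\log\det\big(U^\top\Sigma_a(Q)U\big),$$
where $U$ ranges over $d\times r$ matrices with orthonormal columns. Write $\Sigma_a=\Sigma_a(Q_0)$ and $\Sigma'_a=\Sigma_a(Q')$. By eigenvalue interlacing, each minimizing $U$ spans an invariant subspace for the $r$ lowest eigenvalues of $\Sigma_a$. Let $\omega_a$ be the largest of these eigenvalues.

The one-sided derivative of the objective toward $Q'$ is nonpositive. By Danskin's theorem, the derivative of each minimum is the least derivative among its minimizers. Hence there are minimizers $U_a$ for which
$$\psi_a=\operatorname{tr}\big[(U_a^\top\Sigma_aU_a)^{-1}U_a^\top\Sigma_a'U_a\big]\quad\text{satisfies}\quad\sum_a\psi_a\le r|A|.$$
We have $\Sigma_a^{-1}\preceq U_a(U_a^\top\Sigma_aU_a)^{-1}U_a^\top+I/\omega_a$. Lemma 4(i) gives $\|\Sigma'_a\|\le2\operatorname{tr}(U_a^\top\Sigma'_aU_a)\le2\omega_a\psi_a$. Together these imply $\Sigma'_a\preceq3\psi_a\Sigma_a$.

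It remains to reduce the support. Since $\mathcal Q$ is cut out by one linear inequality, $Q_0$ is a convex combination of members of $\mathcal Q$ that use at most two rules each. Each such member $Q'$ satisfies $\Sigma_a(Q')\preceq3L|A|\Sigma_a$. Let $Q$ be the average of $O(L^2|A|)$ independent draws from this combination. By (F1), with positive probability $\Sigma_a(Q)\succeq\Sigma_a/2$ for all $a$. Take $k_a=6\psi_a$. ∎

**Lemma 7 (Guarantee of Learn).** Let $J^\circ$ be the best true value of a $V$-rule on $A$, and put $\Delta^\circ=J^\circ-J$. For every such rule $\pi$, the output of Learn$(A,V,\rho)$ satisfies
$$\sum_a\mathbb E\big[\pi_a|\langle\hat\theta_a-\Pi_V\theta_a,x\rangle|\big]\le\tfrac14\big(\rho+\Delta^\circ(\pi)\big),\tag{3}$$
$$\kappa(\pi,Q)\le6L|A|\big(1+\Delta^\circ(\pi)/\rho\big).\tag{4}$$
Both $Q$ and any $V$-rule on $A$ maximizing $J_{\hat\theta}$ have $\Delta^\circ\le4\rho$. If $F^\star-J^\circ\le12\rho$, the total cost is $\widetilde O(\sigma^2|A|(1+\dim V)/\rho)$.

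*Proof.* We show that (3) holds at each tolerance $\rho'$. Initially its left side is at most $1\le\rho'/4$.

Suppose it holds at $\rho'$. Then the largest estimated value is within $\rho'/4$ of $J^\circ$. The estimated gap of any mixture therefore differs from $\Delta^\circ$ by at most $\rho'/2+\Delta^\circ/4$. It follows that
$$\{\Delta^\circ\le\rho'\}\subseteq\mathcal Q\subseteq\{\Delta^\circ\le4\rho'\}.$$
Give $\pi$ weight $(1+\Delta^\circ(\pi)/\rho')^{-1}$, and give the remaining weight to a rule of value $J^\circ$. This mixture lies in $\mathcal Q$, so Lemma 6 gives (4) at $\rho'$.

Since $Q$ consists of $V$-rules, $\Sigma_a(Q)$ commutes with $\Pi_V$. By (1) and (F2),
$$\|\Pi_V\xi_a\|^2_{\Sigma_a(Q)}=O\big(\sigma^2(\dim V+L)/n\big).$$
By (2), (4) and the choice of $n$, the new left side of (3) is at most
$$(\rho'/8)\sqrt{1+\Delta^\circ(\pi)/\rho'}\le\tfrac14\big(\rho'/2+\Delta^\circ(\pi)\big).$$
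This completes the induction. Under the last hypothesis, each batch has $\Delta(Q)\le4\rho'+12\rho$. Summing the costs over the geometric sequence of tolerances gives the stated bound. ∎

For the next two lemmas, assume $d>K^2L$ and $\rho\ge1/T$. Call $Q$ a *$\rho$-design* if $\Delta(Q)\le16\rho$ and
$$\kappa(\pi,Q)\le\kappa_0\big(1+\Delta(\pi)/\rho\big)\quad\text{for every rule }\pi\text{ on }\mathcal M.$$

**Lemma 8 (A spare slot gives a cheap design).** If $|B|\le K-1$ and $\Delta(B)\le8\rho$, then the mixture $Q$ in step 3 of SPARE is a $\rho$-design. The two calls to Learn cost $\widetilde O(\sigma^2K(d+N)/\rho)$.

*Proof.* Let $\hat\theta$ be the output of the first call. Put $f(x)=\max_{b\in B}\langle\theta_b,x\rangle$ and $\hat f(x)=\max_{b\in B}\langle\hat\theta_b,x\rangle$. Applying (3) to the two greedy rules on $B$ gives $\mathbb E|\hat f-f|\le2\rho$. The greedy rule for $\hat\theta$ is a $V$-rule with gap at most $12\rho$. Lemma 7 now gives the cost bound and $\Delta(Q)\le16\rho$. It remains to prove coverage.

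*Step 1 (No adapter rises far above $\hat f$).* Let $h_a(x)=\hat f(x)-\langle\theta_a,x\rangle$. Since $B\cup\{a\}$ is a cache,
$$\mathbb E(h_a)_-\le F(B\cup\{a\})-F(B)+2\rho\le10\rho.$$
For a rule $\pi$ with cache $C$, it follows that
$$\sum_{a\in C}\mathbb E[\pi_a|h_a|]\le\mathbb E\hat f-J(\pi)+2\sum_{a\in C}\mathbb E(h_a)_-\le\Delta(\pi)+22K\rho.\tag{5}$$

*Step 2 (Directions outside $V$ earn little).* Put $u_a=\theta_a-\Pi_V\theta_a$. We claim that
$$\mathbb E[\pi_a\langle u_a,x\rangle]\le L\,\mathbb E[\pi_a|h_a|]+e^4L\,\mathbb E(h_a)_-+1/T.\tag{6}$$
Assume $v=\|u_a\|>0$, and extend $\pi_a$ to $\mathbb R^d$ by scale invariance. For Gaussian $z$, we have $h_a(z)=\bar h-vg$. Here $\bar h$ depends only on $\Pi_Vz$, and $g=\langle u_a,z\rangle/v$ is an independent standard Gaussian.

Let $\mathcal E=\{|h_a|\le v/\sqrt L,\ |g|\le\sqrt L\}$. Pointwise,
$$\pi_avg\le vg\mathbf 1\{g>\sqrt L\}+L\pi_a|h_a|+v\sqrt L\,\mathbf 1_{\mathcal E}.$$
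Adding $2/\sqrt L$ to $g$ maps $\mathcal E$ into $\{h_a\le-v/\sqrt L\}$, and multiplies the Gaussian density by at least $e^{-4}$. Markov's inequality therefore gives $\Pr(\mathcal E)\le e^4\sqrt L\,\mathbb E(h_a)_-/v$. The first term on the right has expectation at most $e^{-L/2}$. Taking expectations and using (F3) proves (6).

*Step 3 (Coverage).* Let $\bar\pi$ be the average of $\pi$ over all orthogonal maps fixing $V$ pointwise. It is a $V$-rule, and $\mathbb E[\bar\pi_ax]=\Pi_V\mathbb E[\pi_ax]$. By (5) and (6),
$$\Delta(\bar\pi)=\Delta(\pi)+\sum_{a\in C}\mathbb E[\pi_a\langle u_a,x\rangle]\le O(L)\big(\Delta(\pi)+K\rho\big).$$
Write $M=M_a(\pi)$ and $\Pi^\perp=I-\Pi_V$. Averaging gives
$$M_a(\bar\pi)=\Pi_VM\Pi_V+\frac{\operatorname{tr}(\Pi^\perp M)}{d-\dim V}\,\Pi^\perp.$$
By Lemma 4(ii),
$$M\preceq2\Pi_VM\Pi_V+2\Pi^\perp M\Pi^\perp\preceq2L\,M_a(\bar\pi)+2I/T.$$
Thus $\kappa(\pi,Q)\le2L\kappa(\bar\pi,Q)+2K$. Applying (4) to $\bar\pi$, and using $\Delta^\circ\le\Delta$, bounds this by $O(L^3N)(K+\Delta(\pi)/\rho)$. ∎

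**Lemma 9 (Guarantee of Evaluate).** Let $Q$ be a $\rho$-design and let $\eta\le\rho/20$.

(i) Every cache satisfies $|\hat F(C)-F(C)|\le(\rho+\Delta(C))/10$.

(ii) If $\nu\ge2\rho$ and $\Delta(C)\le\rho$, then $|\hat F(C)-F(C)|\le2\eta\sqrt K/d^{1/4}+\eta^2/\rho$.

*Proof.* Write $\Sigma_a=\Sigma_a(Q)$.

*Step 1 (Perturbations).* Suppose $\sqrt{\kappa_0}\,\|\vartheta_a-\theta_a\|_{\Sigma_a}\le\delta\le\rho/20$ for all $a\in C$. By (2), every rule $\pi$ on $C$ has $|J_\vartheta(\pi)-J(\pi)|\le\delta(1+\Delta(\pi)/\rho)$. Let $\pi^\vartheta$ be the greedy rule for $\vartheta$ on $C$. Comparing it with the greedy rule for $\theta$ gives
$$(1-\delta/\rho)\big(\rho+\Delta(\pi^\vartheta)\big)\le(1+\delta/\rho)\big(\rho+\Delta(C)\big).$$
Consequently,
$$\rho+\Delta(\pi^\vartheta)\le2\big(\rho+\Delta(C)\big),\qquad|F_\vartheta(C)-F(C)|\le2\delta\big(1+\Delta(C)/\rho\big).\tag{7}$$

*Step 2 (Noise bounds).* Let $\xi^i_a$ be the error in batch $i$. Put $\theta_a'=\theta_a+P_a\xi_a^0$ and $\zeta_a^i=(I-P_a)\xi_a^i$, so that $y_a^i=\theta'_a+\zeta_a^i$. By (1), given the earlier batches, $\zeta_a^i$ satisfies (F2) with $s_a^2=2\sigma^2/(n\omega_a)$.

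Let $\Pi_C$ project onto $\mathrm{span}\{\theta'_a:a\in C\}$. This projection is determined by batch 0. Applying (F2), with a union bound over at most $N^K$ caches, gives for all $a,b,C$
$$\|P_a\xi_a^0\|_{\Sigma_a}^2=O(\sigma^2L/n),\qquad\|\Pi_C\zeta_a^i\|^2=O(KLs_a^2),\qquad|\langle\zeta_a^1,\zeta_b^2\rangle|=O(\sqrt{dL}\,s_as_b).$$
For the last bound, first use $\|\zeta_a^1\|^2=O(ds_a^2)$, and then condition on batch 1.

*Step 3 (Two comparison configurations).* Fix $C$. For $a\in C$, define
$$\theta_a^-=\theta'_a+\tfrac12\Pi_C(\zeta_a^1+\zeta_a^2),\qquad\theta_a^+=\theta_a^-+\tau_av_a,$$
where the $v_a$ are orthonormal and orthogonal to the range of $\Pi_C$. Such vectors exist because $d\ge2K$. With $\zeta^i=\zeta_a^i-\zeta_b^i$, direct expansion gives
$$\hat D_{ab}-\|\theta_a^--\theta_b^-\|^2=\langle\zeta^1,\zeta^2\rangle-\tfrac14\|\Pi_C(\zeta^1+\zeta^2)\|^2.$$
Since $KL\le\sqrt{dL}$, this has absolute value at most $(\tau_a^2+\tau_b^2)/2$ for large $c_3$. Thus $\theta^-$ is feasible in the definition of $\hat F(C)$, and every feasible configuration has pairwise distances at most those of $\theta^+$. By (F4),
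$$F_{\theta^-}(C)\le\hat F(C)\le F_{\theta^+}(C).\tag{8}$$

Lemma 4(i) gives $\|\Sigma_a\|\le2L\omega_a$. For large $c_4$, the choice of $n$ yields
$$\kappa_0\|\theta_a^--\theta_a\|_{\Sigma_a}^2\le\frac{K\eta^2}{4\sqrt d},\qquad\kappa_0\tau_a^2\|\Sigma_a\|\le\frac{2c_3\eta^2}{c_4\sqrt L}\le\frac{\eta^2}4.\tag{9}$$
Hence (7) applies to both $\theta^-$ and $\theta^+$ with $\delta=\eta$. Together with (8), this proves (i).

*Step 4 (Good caches are separated).* Assume the hypotheses of (ii). Then $|C|=K$. Apply (7) to $\theta^-$ on $C$ and on $C\setminus\{a\}$, noting that $\Delta(C\setminus\{a\})\ge2\rho$. This gives
$$F_{\theta^-}(C)\ge F^\star-1.2\rho,\qquad F_{\theta^-}(C\setminus\{a\})\le F^\star-1.7\rho.$$
Let $\pi$ be the greedy rule for $\theta^-$ on $C$. By (7), its coverage coefficients satisfy $\sum_a\kappa_a\le4\kappa_0$.

Redirecting all of $a$'s requests to any other $b\in C$ loses at least $\rho/2$ under $\theta^-$. Since $\mathbb E\pi_a=\operatorname{tr}M_a(\pi)\le d\|M_a(\pi)\|$, Cauchy–Schwarz gives
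$$\rho/2\le\mathbb E[\pi_a\langle\theta_a^--\theta_b^-,x\rangle]\le\sqrt d\,\|M_a(\pi)\|\,\|\theta_a^--\theta_b^-\|.$$
Therefore $D_a=\min_{b\in C\setminus\{a\}}\|\theta_a^--\theta_b^-\|$ satisfies
$$1/D_a\le2\sqrt d\,\kappa_a\|\Sigma_a\|/\rho.\tag{10}$$

*Step 5 (The remaining error is quadratic).* Put $X_a=\langle\theta_a^-,z\rangle$, $Y_a=\tau_a\langle v_a,z\rangle$ and $H_a=X_a-\max_{b\in C\setminus\{a\}}X_b$. The vectors $X$ and $Y$ are independent.

Let $b$ maximize $X$, so that $\mathbb EY_b=0$. For $a\ne b$, we have $X_b-X_a=|H_a|\ge|H_b|$. Hence
$$\max_a(X_a+Y_a)-X_b-Y_b\le\sum_{a\in C}\big(|Y_a|-|H_a|/2\big)_+.$$
By (F5), $H_a$ has density $O(\sqrt L/D_a)$. The $a$-th summand therefore has expectation $O(\sqrt L\,\tau_a^2/D_a)$. Using (F3), (10) and (9), we obtain
$$F_{\theta^+}(C)-F_{\theta^-}(C)\le O(\sqrt L/\rho)\sum_a\kappa_a\tau_a^2\|\Sigma_a\|\le\eta^2/\rho$$
for large $c_4$. Finally, (7) and (9) give $|F_{\theta^-}(C)-F(C)|\le2\eta\sqrt K/d^{1/4}$. Claim (ii) now follows from (8). ∎

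*Proof of Theorem 2.* First suppose $d>K^2L$. Then $KN\sqrt d+Kd\le2W$.

**The loop.** We claim that $\Delta(B)\le8\rho$ whenever step 3 begins. This holds initially, because $F^\star\le1$ and $F(\{1\})=0$. Given the claim, Lemmas 8 and 9(i) apply. They give $|\max_C\hat F(C)-F^\star|\le\rho/10$, so the estimated gap of each cache differs from its true gap $\Delta$ by at most $(2\rho+\Delta)/10$.

If the test in step 4 passes, the new $B$ has $\Delta(B)\le4\rho$, and the claim survives the halving of $\rho$. If the test fails, then $\nu\ge2\rho$.

One iteration costs $\widetilde O(\sigma^2K(d+N\sqrt d)/\rho)$. Since $\rho>\varepsilon$ in every iteration, the loop costs $\widetilde O(\sigma^2W/\varepsilon)$. If it exits in step 3, then $\Delta(A)\le8\varepsilon$.

**The final evaluation.** In step 5, the optional call to Learn costs $\widetilde O(\sigma^2KN\sqrt d/\varepsilon)$. By Lemma 7, it returns a design for the new $\rho$. In both cases, $Q$ is a $\rho$-design, $\nu\ge2\rho$, and $\varepsilon\le\rho\le\varepsilon\sqrt d/K$.

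Lemma 9(i) gives $\Delta(A)\le\rho$. With $\eta=\sqrt{\rho\varepsilon}/20$, Lemma 9(ii) bounds the error on $A$ and on an optimal cache by $\varepsilon/10+\varepsilon/400$. Hence $\Delta(A)\le\varepsilon$. This evaluation costs
$$\widetilde O\big(\rho\cdot\sigma^2KN\sqrt d/\eta^2\big)=\widetilde O(\sigma^2W/\varepsilon).$$

**Commitment.** By Lemma 7, the call in step 6 costs $\widetilde O(\sigma^2Kd/\varepsilon)$, and the final rule has gap at most $12\varepsilon$.

If instead $d\le K^2L$, then only step 6 runs, with $A=\mathcal M$. It costs $\widetilde O(\sigma^2Nd/\varepsilon)=\widetilde O(\sigma^2W/\varepsilon)$, and its final rule has gap at most $4\varepsilon$.

**Collecting terms.** Against $TF^\star$, the expected loss including switching is
$$\widetilde O\big(\sigma^2W/\varepsilon+\varepsilon T+N\sqrt d+\gamma KN\big).$$
The failure event adds $O(1)$, since the bound of $\widetilde O(N)$ cache changes holds deterministically.

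Each function $x\mapsto\max_{a\in C}\langle\theta_a,x\rangle$ is 1-Lipschitz. By (F3) and the sub-Gaussian maximal inequality over at most $N^K$ caches, the expected hindsight benchmark is at most $TF^\star+O(\sqrt{KT\log N/d})$. Substituting $\varepsilon$ completes the proof. ∎

## D Proof of Theorem 3

### D.1 Large Caches

*Construction.* Put $m=\lfloor K/2\rfloor$, $d'=d-2$ and $s^2=\sigma^2md'/(16T)$. Place $b_1,\dots,b_m$ evenly on the circle of radius $1/2$ in the first two coordinates. In the remaining coordinates, draw independent uniform vectors $u_j\in\{\pm s\}^{d'}$.

The library consists of all $b_j$ and $b_j+u_j$, padded with copies of $b_1$. The horizon condition ensures that all norms are at most one. The benchmark can cache every distinct parameter, so each round contributes nonnegative regret.

*Regret per round.* Let
$$R_j=\{x:\langle b_j-b_i,x\rangle\ge s\sqrt d\ \text{ for all }i\ne j\}.$$
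These regions are disjoint and depend only on the first two coordinates. In the middle half of the angular sector of $b_j$, each difference $\langle b_j-b_i,x\rangle$ is $\Omega(\|(x_1,x_2)\|/m^2)$. The horizon condition makes $s\sqrt d$ at most a small multiple of $1/(m^2\sqrt d)$. Therefore
$$w:=\mathbb E\big[\mathbf 1_{\cup_jR_j}(x_3)_+\big]=\Omega(1/\sqrt d).$$
By symmetry, $\mathbb E[\mathbf 1_{R_j}\langle v,x\rangle_+]=w\|v\|/m$ for every $v$ supported on the last $d'$ coordinates.

On $R_j$, every adapter other than $b_j+u_j$ has quality at most $\langle b_j,x\rangle$. Let $\bar u_j$ be the posterior mean of $u_j$ before round $t$. Relative to $\langle b_j,x\rangle$, the benchmark gains $\langle u_j,x\rangle_+$. The learner's conditional expected gain is at most $\langle\bar u_j,x\rangle_+$. The expected regret in round $t$ is thus at least
$$\frac wm\sum_j\big(s\sqrt{d'}-\mathbb E\|\bar u_j\|\big).\tag{11}$$

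*Information.* Fix $u$, and let $u^{(j,i)}$ be obtained by flipping coordinate $(j,i)$. Each round observes one adapter on a unit context, so the chain rule gives
$$\sum_{j,i}\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(j,i)}})\le2s^2T/\sigma^2.$$
By Pinsker's and Jensen's inequalities, the average of the corresponding total variation distances is at most $1/4$. Also
$$\mathbb E\bar u_{j,i}^2\le s\,\mathbb E|\bar u_{j,i}|\le s^2\,\mathbb E_u\mathrm{TV}(\mathbb P_u,\mathbb P_{u^{(j,i)}}).$$
Hence $m^{-1}\sum_j\mathbb E\|\bar u_j\|\le s\sqrt{d'}/2$. Summing (11) over rounds gives $\Omega(sT)=\Omega(\sigma\sqrt{dKT})$. ∎

### D.2 One-Hot Contexts

Put $\ell=\lceil\log_2(20d)\rceil$, $n=\lceil280T/(Nd)\rceil$ and $s=\sigma/(\ell\sqrt n)$. The horizon condition gives $s\ell\le1/(4d)$.

**Lemma 10 (Matching moments).** There are laws $G_0,G_1$ on $[-s\ell,s\ell]$ such that
$$g:=\mathbb E_{G_1}Y_+-\mathbb E_{G_0}Y_+\ge s/(4\sqrt\ell).$$
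Moreover, draw $Y$ from either law and then take $n$ independent samples from $\mathcal N(Y,\sigma^2)$. The two laws of these samples are within total variation $0.1/d$.

*Proof.* Let $Z\sim\mathrm{Bin}(2\ell,1/2)$. Take the laws of $s(Z-\ell)$ conditioned on $Z$ being even and on $Z$ being odd. The $2\ell$-th finite difference annihilates polynomials of lower degree, so moments of order below $2\ell$ agree. The second difference of $(k-\ell)_+$ is $\mathbf 1\{k=\ell-1\}$. Therefore
$$\big|\mathbb E[(-1)^Z(Z-\ell)_+]\big|=4^{-\ell}\binom{2\ell-2}{\ell-1}\ge\frac1{8\sqrt\ell}.$$
This gives the bound on $g$, after labeling the two laws appropriately.

The sample mean is sufficient. In units of $\sigma/\sqrt n$, it is a standard Gaussian plus a variable in $[-1,1]$. Expand both density ratios using $e^{yz-y^2/2}=\sum_k\mathrm{He}_k(z)y^k/k!$. The Hermite polynomials are orthogonal with $\mathbb E\,\mathrm{He}_k^2=k!$, so Cauchy–Schwarz gives
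$$\mathrm{TV}\le\Big(\sum_{k\ge2\ell}1/k!\Big)^{1/2}\le2^{1-\ell}\le0.1/d.\qquad∎$$

*Proof of Theorem 3(b).* The library has $K-1$ *anchors*, whose parameters are the first $K-1$ basis vectors. The other adapters are *candidates*, and they vanish on those coordinates. Under the null prior, all remaining coordinates of all candidates are independent with law $G_0$. Under prior $j$, candidate $j$ uses $G_1$ instead.

*Step 1 (Basic gaps).* On every such instance,
$$\mathbb E\,\mathrm{Regret}(T)\ge\mathbb E\sum_t\big(\Delta(C_t)+\tfrac12\mathbf 1\{a_t\notin C_t\}\big).\tag{12}$$
Indeed, a cold play earns at most $-1$, while every resident adapter earns at least $-1/4$. A cache missing an anchor has gap at least $1/d-s\ell\ge1/(2d)$.

We may assume that the expected regret is at most $T/(Kd)$ on every instance, since otherwise the claim follows from the horizon condition. By (12), in expectation there are at most $2T/K$ rounds with a missing anchor and at most $T/d$ cold plays. A cache containing all anchors has at most one candidate. The expected total residence time of the candidates is therefore at most $3T$.

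*Step 2 (A neglected candidate).* There are at least $N/2$ candidates. Under the null prior, some candidate $j$ has expected residence time at most $12T/N$ and at most $4T/(Nd)$ expected cold plays. With probability at least $0.8$, both counts are at most ten times these bounds.

The contexts seen while $j$ is resident are independent and uniform, because residency is decided before the context arrives. By a Chernoff bound, with probability at least $0.9$ no coordinate appears more than $240T/(Nd)$ times among the first $\lfloor120T/N\rfloor$ such contexts.

Let $\mathcal E$ be the event that $j$ is resident in at most $T/2$ rounds and is played at most $n$ times on each coordinate. We have shown that $\mathcal E$ has null probability at least $0.7$.

*Step 3 (Change of prior).* The event $\mathcal E$ is determined by the first $n$ observations of $j$ on each coordinate, together with independent randomness that has the same law under both priors. By Lemma 10, it has probability at least $0.6$ under prior $j$.

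For each candidate, consider the average positive part of its at least $d/2$ random coordinates. By Hoeffding's inequality, all these averages are within $g/4$ of their means, except with probability $2N\exp(-d/(256\ell^3))\le0.1$. On this event, every cache without $j$ has gap at least $g/4$.

Thus, under prior $j$, with probability at least $1/2$ there are at least $T/2$ rounds with gap at least $g/4$. By (12), some instance has expected regret at least
$$gT/16=\Omega\big(\sigma\sqrt{dNT}/\ell^{3/2}\big).\qquad∎$$
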